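# Optimality of concentric Gaussian networks for Bessel potentials in Lebesgue and first-order Sobolev norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are derived for approximation of Bessel potentials, and of all other positive scale mixtures of Gaussians, by $n$ Gaussian units with arbitrary real centers, covariance matrices, and output weights. For every $n$ and every number of variables, the least error in $\mathcal L^p$, and in the Sobolev norm with one square-integrable derivative, equals the least error of $n$ concentric spherical units with positive weights. Best $\mathcal L^2$-approximations of square-integrable Bessel potentials exist and are all of this form. The same concentric networks give the lowest $n$-Gaussian energy of the hydrogen atom. An explicit lower bound on the $\mathcal L^2$-error is deduced in two or more variables. An example shows that the equality can fail in an equivalent invariant Hilbert norm.

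*Keywords:* Gaussian-radial-basis-function networks; Bessel potentials; Lower bounds; Best approximation; Total positivity

## 1. Introduction

A Gaussian network can adapt the widths, centers, and shapes of its units. Even for a radial target, it is not clear that the best network is radial. Networks with $n$ units do not form a convex set, and averaging a network over rotations generally produces infinitely many units.

Kainen, Kůrková, and Sanguineti [6] based their estimates for smooth functions of $d$ variables on approximation of the Bessel potential $\beta_r$. Their Theorem 3.5 bounds its $\mathcal L^2$-error by a multiple of $n^{-1/2}$, using only Gaussians centered at the origin. We ask how much can be gained from all the other Gaussians.

Approximation by concentric units is approximation by exponential sums in $\|x\|^2$. It was studied by Kammler [8,9] for completely monotone targets, and root-exponential rates for the hydrogen wave function were found by Kutzelnigg [10] and Braess [2]. Letac and Massam [11, Proposition 5.3] showed that the single centered normal density closest in $\mathcal L^2$ to a scale mixture is spherical.

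The closest work is Darrow's [4], on the uniform norm. He determines sharp root-exponential exponents for free centers and widths. He also uses zero counts, and he compares free sums with positive concentric sums on a ball by restricting them to a diameter [4, Sections 6 and 11]. We have seen only part of that preprint. We claim no priority for the uniform-norm case of our results, for restriction to lines, or for counting sign changes in one variable.

Here we treat integral norms, for which alternation does not characterize best approximations. We prove that, for a positive scale mixture of Gaussians, free centers, covariances, and signs give *no gain at all*. This holds for every $n$ and $d$, in radially weighted $\mathcal L^p$-norms and in the first-order Sobolev Hilbert norm. Two facts about networks of $n$ spherical units lie behind it.

- Between the spherical mean of such a network and any scale mixture there lies, pointwise, a positive concentric network with at most $n$ units.
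- In $\mathcal L^2$ and in the Sobolev norm, the scale mixture nearest to such a network has at most $n$ units.

The second fact also applies to the hydrogen atom, whose ground state is a multiple of $\beta_4$ on $\mathbb R^3$. We show that floating Gaussians, in the sense of Frost [5], never give a lower variational energy than the best concentric ones, even if they are ellipsoidal.

Section 2 contains notation and tools from total positivity. Section 3 proves the two facts above. Section 4 derives the equalities of errors and describes the best approximations. Section 5 deals with energies. Section 6 gives explicit bounds for Bessel potentials and a norm in which translations do help.

## 2. Gaussian networks and scale mixtures

All networks have real parameters. Following [6], let $\gamma_b(x)=e^{-b\|x\|^2}$ and $G_0=\{\gamma_b\mid b>0\}$, and let $G$ consist of all translates of elements of $G_0$. We also use the larger set
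$$G^*=\{e^{-(x-y)\cdot A(x-y)}\mid y\in\mathbb R^d,\ A\text{ symmetric positive definite}\}.$$
Linear combinations of at most $n$ elements of a set $F$ form $\operatorname{span}_nF$. Put $P_0=\{0\}$ and
$$P_n=\Big\{\sum_{j=1}^nw_j\gamma_{b_j}\ \Big|\ w_j\ge0,\ b_j>0\Big\}.$$
Then $P_n\subset\operatorname{span}_nG_0\subset\operatorname{span}_nG\subset\operatorname{span}_nG^*$. The distance from $f$ to a set $F$ is written $\|f-F\|$. A radial function is identified with its profile, a function of $t=\|x\|>0$. The unit sphere of $\mathbb R^d$ has area $\omega_d$ and normalized surface measure $\sigma$.

A *scale mixture* is a function
$$f=\int_{(0,\infty)}\gamma_b\,d\mu(b),\qquad\mu\ge0,$$
that is finite for $x\ne0$. For $r>0$, the Bessel potential $\beta_r$ is defined by its unitary Fourier transform
$$\hat\beta_r(s)=(1+\|s\|^2)^{-r/2}=\frac1{\Gamma(r/2)}\int_0^\infty b^{r/2-1}e^{-b}\gamma_b(s)\,db.\tag{1}$$
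Both $\beta_r$ and $\hat\beta_r$ are scale mixtures, and for $r>d/2$ their $\mathcal L^2$-norm is
$$\lambda(r,d)=\pi^{d/4}\big(\Gamma(r-d/2)/\Gamma(r)\big)^{1/2};$$
see [6, Section 3].

Let $S_n$ be the set of profiles of spherical means, about the origin, of networks with at most $n$ translated spherical Gaussians on $\mathbb R^\ell$, where $1\le\ell\le d$. We use two cases. The spherical mean $\bar g$ of $g\in\operatorname{span}_nG$ belongs to $S_n$. For $g\in\operatorname{span}_nG^*$ and a unit vector $\theta$,
$$g_\theta(t):=\tfrac12\big(g(t\theta)+g(-t\theta)\big)\in S_n,\tag{2}$$
because each unit restricts on a line to a multiple of a univariate Gaussian. Elements of $S_n$ are regarded as radial functions on $\mathbb R^d$. They are smooth and rapidly decreasing.

As in [6], $W^{2,1}$ is the space of functions in $\mathcal L^2$ with gradient in $\mathcal L^2$. It contains $\beta_r$ for $r>d/2+1$. Throughout, $\mathcal H$ denotes either $\mathcal L^2$, or $W^{2,1}$ with squared norm
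$$\|\nabla u\|_{\mathcal L^2}^2+\kappa^2\|u\|_{\mathcal L^2}^2,\qquad\kappa>0.$$
By uniqueness of Laplace transforms, applied on the Fourier side, $G_0$ spans a dense subspace of the radial functions in $\mathcal H$.

To treat both norms together, let
$$\psi(t)=\int e^{\kappa t\zeta_1}\,d\sigma(\zeta)=\prod_{k\ge1}\Big(1+\frac{t^2}{z_k}\Big),\qquad \eta=\frac{\psi'}\psi.\tag{3}$$
Here $\kappa\sqrt{z_k}$ are the positive zeros of the Bessel function $J_{d/2-1}$ [17, §15.41]. Put $Du=u$ when $\mathcal H=\mathcal L^2$. In the Sobolev case, put
$$Du=\eta u-u'=-\psi\,(u/\psi)'.$$
For radial $u,v\in\mathcal H$ we then have
$$\langle u,v\rangle_{\mathcal H}=\omega_d\int_0^\infty Du\,Dv\;t^{d-1}dt.\tag{4}$$
Indeed, $\Delta\psi=\kappa^2\psi$ gives $\eta'+\eta^2+(d-1)\eta/t=\kappa^2$, and $\eta(0)=0$. Integration by parts proves (4) for smooth radial functions of compact support. Since $0\le\eta\le\kappa$, it extends by density. In both cases the kernel
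$$K(t,b):=D\gamma_b(t)$$
is positive. It equals $e^{-bt^2}$ or $(2bt+\eta(t))e^{-bt^2}$.

**Lemma 2.1.** *The scale mixtures in $\mathcal H$ form a closed convex cone $M$.*

**Proof.** Let mixtures $f_m$, with measures $\mu_m$, converge to $f$ in $\mathcal H$. Their profiles are nonnegative and nonincreasing, so $f_m(t)$ is bounded in $m$ for each $t>0$. Hence a subsequence of $\mu_m$ converges vaguely on $[0,\infty)$ to some $\mu$. Since
$$\int_{b>R}e^{-bt^2}d\mu_m\le e^{-3Rt^2/4}f_m(t/2),$$
the corresponding profiles converge to $\int e^{-bt^2}d\mu$. This function equals $f$ almost everywhere, and $f\in\mathcal L^2$ excludes an atom at $0$. □

Let $\Pi$ be the metric projection of $\mathcal H$ onto $M$. For $u\in\mathcal H$ and $f\in M$, the usual optimality conditions give
$$\langle u-\Pi u,f\rangle_{\mathcal H}\le0,\qquad\langle u-\Pi u,\Pi u\rangle_{\mathcal H}=0.\tag{5}$$
Consequently,
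$$\|f-u\|_{\mathcal H}^2\ge\|f-\Pi u\|_{\mathcal H}^2+\|u-\Pi u\|_{\mathcal H}^2.\tag{6}$$

We need two measures of oscillation for a vector $v$, or a function $v$ on a subset of $\mathbb R$.

- $N_0(v)$ is the supremum of those $k$ for which $v$ has the strict signs $+,-,\dots,+$ at some points $t_1<\dots<t_{2k-1}$.
- $N_1(v)$ is the supremum of those $k$ for which $v(t_1)>v(t_2)<v(t_3)>\dots>v(t_{2k})$ at some points $t_1<\dots<t_{2k}$.

The value is $0$ if there is no such $k$. A bound $N_i\le n$ passes to restrictions and pointwise limits. For vectors, $N_1(v)=N_0(\partial v)$, where $(\partial v)_l=v_l-v_{l+1}$. For continuously differentiable functions on an open interval, $N_1(v)=N_0(-v')$.

A matrix is *strictly totally positive* (STP) if all its minors are positive. We use two classical results [15, Chapters 2 and 3].

- *Fekete's criterion.* A matrix is STP if all its minors with consecutive rows and consecutive columns are positive.
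- *Variation diminishing.* If $P$ is STP and $Pv\neq0$, then $Pv$ has no more sign changes than $v$. If the numbers agree, so do the signs of the first nonzero entries.

**Lemma 2.2.** *Let $v$ be a vector.*

(i) *Changing one entry increases each of $N_0(v)$ and $N_1(v)$ by at most one. Lowering the first entry increases neither.*

(ii) *If $P$ is STP, then $N_0(Pv)\le N_0(v)$.*

(iii) *If $P$ is STP with all row sums equal to $1$, then $N_1(Pv)\le N_1(v)$.*

**Proof.** (i) If a pattern uses the changed entry, delete that entry and one of its neighbors in the pattern. For $N_1$, delete the higher neighbor of an interior peak, or the lower neighbor of an interior valley. What remains is a pattern of order $k-1$ in the original vector. The first entry can occur only at the start of a pattern, and raising it preserves the pattern.

(ii) A nonzero vector has $N_0\le k$ exactly when it has fewer than $2k$ sign changes, or has $2k$ sign changes and its first nonzero entry is negative. Variation diminishing preserves this property.

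(iii) Summation by parts gives $\partial(Pv)=R\,\partial v$, where
$$R_{il}=\sum_{m\le l}(P_{im}-P_{i+1,m}).$$
Consider the minor of $R$ with rows $i,\dots,i+k-1$ and columns $l_1<\dots<l_k$. Take rows $i,\dots,i+k$ of $P$, cut the columns after $l_1,\dots,l_k$, and sum within each of the $k+1$ blocks. The resulting determinant is positive by multilinearity.

Now form cumulative sums of its columns, so that the last column consists of ones. Subtract from each row but the last the row after it. This shows that the determinant equals the chosen minor of $R$. By Fekete's criterion $R$ is STP, and (ii) applies. □

## 3. Replacing a network by a concentric one

We first show that subtracting a scale mixture, however many terms it has, cannot make a network oscillate much. The device of inserting Gaussians one at a time into a heat flow was used to count modes in [3] and zeros in [7]. What matters here is that negative insertions at the origin cost nothing.

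**Proposition 3.1.** *Let $u\in S_n$ and let $F$ be a scale mixture. For either choice of $D$, $N_0(D(u-F))\le n$ on $(0,\infty)$.*

**Proof.** It suffices to show that $N_i((u-F)/\psi)\le n$ for $i=0,1$ and $\kappa>0$. By passage to pointwise limits, we may assume that $F$ is a finite sum and that all widths occurring in $u$ and $F$ are distinct.

Let $u$ arise from a network on $\mathbb R^\ell$. Denote by $p_\tau(t,y)$ the mean of $(4\pi\tau)^{-\ell/2}e^{-\|x-z\|^2/4\tau}$ over $\|x\|=t$, where $\|z\|=y$. This is the radial heat kernel with respect to $dm(y)=\omega_\ell y^{\ell-1}dy$. It has the form
$$p_\tau(t,y)=e^{-(t^2+y^2)/4\tau}\sum_{k\ge0}\alpha_k(\tau)\,t^{2k}y^{2k},\qquad\alpha_k(\tau)>0.$$
By the Cauchy–Binet formula and positivity of generalized Vandermonde determinants, its matrices at increasing positive arguments are STP.

Write
$$u-F=\sum_{j=1}^La_jp_{\tau_j}(\cdot,y_j),\qquad\tau_1>\dots>\tau_L>\tau_{L+1}:=0.$$
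With at most $n$ exceptions, the terms have $a_j<0$ and $y_j=0$. For $x\in\mathbb R^\ell$ put
$$\psi_\tau(x)=\int\exp\big(\kappa\,x\cdot\zeta'-\tau\kappa^2\|\zeta'\|^2\big)\,d\sigma(\zeta),$$
where $\zeta'$ consists of the first $\ell$ coordinates of $\zeta\in\mathbb R^d$. This function is radial and bounded below by a positive constant. Moreover, $\psi_0=\psi$, and heat flow for time $\delta$ takes $\psi_\tau$ to $\psi_{\tau-\delta}$.

Define bounded continuous functions $q_0=0$ and
$$q_k=\frac1{\psi_{\tau_{k+1}}}\sum_{j\le k}a_jp_{\tau_j-\tau_{k+1}}(\cdot,y_j).$$
Then $q_L=(u-F)/\psi$. The semigroup property gives
$$q_k(t)=\int_0^\infty P(t,y)q_{k-1}(y)\,dm(y)+\frac{a_k}{\psi_{\tau_k}(y_k)}P(t,y_k),\tag{7}$$
where
$$P(t,y)=\frac{p_{\tau_k-\tau_{k+1}}(t,y)\,\psi_{\tau_k}(y)}{\psi_{\tau_{k+1}}(t)},\qquad\int_0^\infty P(t,y)\,dm(y)=1.$$

Fix finitely many increasing points $t_j>0$. Partition $[0,\infty)$ into finitely many nondegenerate intervals $I_l$, with $y_k$ in a bounded one. The matrix $\big(\int_{I_l}P(t_j,y)\,dm(y)\big)_{j,l}$ is STP and has row sums $1$.

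Form a vector by sampling $q_{k-1}$ inside each $I_l$. To the entry with $y_k\in I_l$, add $a_k/(\psi_{\tau_k}(y_k)m(I_l))$. Let the bounded intervals shrink and exhaust $[0,\infty)$. By (7), the image of this vector under the matrix tends to $(q_k(t_j))_j$.

Lemma 2.2 now gives $N_i(q_k)\le N_i(q_{k-1})+1$. It gives $N_i(q_k)\le N_i(q_{k-1})$ when $a_k<0$ and $y_k=0$. Hence $N_i(q_L)\le n$. □

The next lemma will bound the number of atoms of an optimal mixing measure. Counting zeros of a dual function for this purpose is a familiar method in mixture theory; see [12].

**Lemma 3.2.** *Let $\xi$ be a function on $(0,\infty)$ with $N_0(\xi)\le n$. Suppose either that $\xi$ is finitely supported and $U(b)=\sum_t\xi(t)K(t,b)$, or that $\xi$ is continuous and $U(b)=\int\xi(t)K(t,b)\,dt$ converges absolutely for all $b>0$. If $U\le0$ on a nondegenerate interval $J\subset(0,\infty)$ and vanishes identically on no open subinterval, then $U$ has at most $n$ zeros in $J$.*

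**Proof.** We first prove, without the assumptions involving $J$, that
$$N_0(U)\le N_0(\xi).\tag{8}$$
Using Riemann sums, we may assume that $\xi$ has finite support. Matrices $(e^{-bt^2})$ are STP when $t$ increases and $b$ decreases, and $N_0$ is unchanged by reversal of order. So Lemma 2.2(ii) proves (8) for $K=e^{-bt^2}$.

In the Sobolev case, (3) shows that $K$ is the pointwise limit of
$$K_m(t,b)=2t\Big(b+\sum_{k=1}^m\frac1{t^2+z_k}\Big)e^{-bt^2}.$$
Inequality (8) holds for $K_0=2tbe^{-bt^2}$, and
$$\Big(z_m-\frac{\partial}{\partial b}\Big)K_m=(t^2+z_m)K_{m-1}.$$
Let $U$ be formed with $K_m$. Since $e^{-z_mb}U(b)\to0$ as $b\to\infty$,
$$N_0(U)\le N_1(e^{-z_mb}U)=N_0(z_mU-U').$$
The function $z_mU-U'$ is formed with $K_{m-1}$ from coefficients having the same signs as $\xi$. Induction and passage to the limit prove (8).

Suppose that $U$ has $n+1$ zeros in $J$. Between successive ones choose points at which $U<0$. Because $K>0$, the positive part $\xi^+$ is not identically zero. Replace $\xi$ by $\xi+\delta\xi^+$, which has the same signs. For small $\delta>0$, the new $U$ is positive at the $n+1$ zeros and negative at the chosen points. This contradicts (8). □

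**Theorem 3.3.** *For every scale mixture $f$ and every $u\in S_n$, there is $h\in P_n$ such that*
$$\min\{f(t),u(t)\}\le h(t)\le\max\{f(t),u(t)\}\qquad\text{for all }t>0.$$

**Proof.** Fix $\varepsilon>0$ and $0<t_0<t_1<\dots<t_m$. For a finite measure $\nu\ge0$ on a compact interval $J\subset(0,\infty)$, put $F_\nu=\int\gamma_b\,d\nu$. Minimize $F_\nu(t_0)$ subject to
$$\min\{f,u\}(t_i)-\varepsilon\le F_\nu(t_i)\le\max\{f,u\}(t_i)+\varepsilon,\qquad1\le i\le m.\tag{9}$$
Take $J$ so large that the mixing measure of $f$, restricted to $J$, satisfies (9) strictly. The feasible set is weak-* compact, so a minimizer $\nu$ exists.

A convex program with a strictly feasible point has Lagrange multipliers satisfying complementary slackness [13, §8.3]. Thus there are $\xi_1,\dots,\xi_m$ such that
$$U(b)=-e^{-bt_0^2}+\sum_{i=1}^m\xi_ie^{-bt_i^2}$$
is nonpositive on $J$ and zero on the support of $\nu$. Moreover, $\xi_i>0$ only if the lower constraint at $t_i$ is active, and $\xi_i<0$ only if the upper one is active.

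Each nonzero $\xi_i$ therefore has the sign of $(u-F_\nu)(t_i)$. Proposition 3.1 gives $N_0(-1,\xi_1,\dots,\xi_m)\le n$. Since $U$ is a nonzero exponential sum, Lemma 3.2 shows that $F_\nu\in P_n$.

Apply this to the first $m$ positive rationals in some enumeration, with $\varepsilon=1/m$. We obtain sums $\sum_{j=1}^nw_{jm}\gamma_{b_{jm}}$ whose nonnegative terms are bounded in $m$ at every positive rational. Pass to a subsequence on which each $b_{jm}$ converges in $[0,\infty]$. If the limit is infinite, the term tends to zero at every rational $t>0$, because it is bounded at $t/2$. Otherwise $w_{jm}$ is bounded, and we may assume that it converges.

The limit is an element of $P_n$ plus a nonnegative constant. By continuity, it lies between $f$ and $u$ on $(0,\infty)$. The constant is zero because $f$ and $u$ vanish at infinity. □

In the Hilbert norms, one replacement serves all targets at once.

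**Theorem 3.4.** *In either space $\mathcal H$, the projection $\Pi$ maps both $S_n$ and $\operatorname{span}_nG$ into $P_n$.*

**Proof.** Let $u\in S_n$, $h=\Pi u=\int\gamma_b\,d\nu$, and $U(b)=\langle u-h,\gamma_b\rangle_{\mathcal H}$. The function $U$ is real analytic on $(0,\infty)$. If it is identically zero, then $u=h$ is a scale mixture, and Theorem 3.3 with $f=u$ gives $u\in P_n$.

Suppose that $U$ is not identically zero. By (5), $U\le0$ and
$$\int U\,d\nu=\langle u-h,h\rangle_{\mathcal H}=0.$$
Fubini's theorem applies here by (4), since $K>0$ and $Dh=\int K(\cdot,b)\,d\nu$. Hence $U$ vanishes on the support of $\nu$. By (4) and Proposition 3.1, Lemma 3.2 applies with $\xi(t)=\omega_dt^{d-1}D(u-h)(t)$. So $\nu$ has at most $n$ support points.

Finally, spherical averaging is the orthogonal projection onto the radial functions, which contain $M$. Thus $\Pi g=\Pi\bar g\in P_n$ for $g\in\operatorname{span}_nG$. □

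## 4. Approximation of scale mixtures by arbitrary Gaussians

We now turn the replacement theorems into lower bounds. Since $P_n\subset\operatorname{span}_nG^*$, these bounds are equalities.

**Theorem 4.1.** *Let $d,n\ge1$, $1\le p\le\infty$, and $\mathcal X=\mathcal L^p(\mathbb R^d,\rho(\|x\|)dx)$ with $\rho\ge0$ measurable. For every scale mixture $f$,*
$$\|f-\operatorname{span}_nG^*\|_{\mathcal X}=\|f-P_n\|_{\mathcal X},$$
*where infinite values are allowed.*

**Proof.** Let $g\in\operatorname{span}_nG^*$. For $p<\infty$, polar coordinates and convexity give
$$\|f-g\|_{\mathcal X}^p\ge\int\|f-g_\theta\|_{\mathcal X}^p\,d\sigma(\theta).$$
Hence $\|f-g_\theta\|_{\mathcal X}\le\|f-g\|_{\mathcal X}$ for some $\theta$. For $p=\infty$ this holds for every $\theta$, by continuity away from the origin and rotation invariance of the measure. By (2) and Theorem 3.3, some $h\in P_n$ satisfies $|f-h|\le|f-g_\theta|$ on $(0,\infty)$. □

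**Theorem 4.2.** *Let $d,n\ge1$, let $f\in\mathcal H$ be a scale mixture, and put $E_n=\|f-P_n\|_{\mathcal H}$.*

(i) $\|f-\operatorname{span}_nG^*\|_{\mathcal H}=E_n$.

(ii) *For every $g\in\operatorname{span}_nG$,*
$$\|f-g\|_{\mathcal H}^2\ge E_n^2+\|g-P_n\|_{\mathcal H}^2.$$

**Proof.** Part (ii) follows from (6) and Theorem 3.4.

For (i), let $g\in\operatorname{span}_nG^*$. Use polar coordinates and convexity, discarding angular derivatives in the Sobolev case. Together with (6) and Theorem 3.4, this gives
$$\|f-g\|_{\mathcal H}^2\ge\int\|f-g_\theta\|_{\mathcal H}^2\,d\sigma\ge E_n^2+\int\|g_\theta-\Pi g_\theta\|_{\mathcal H}^2\,d\sigma.\tag{10}$$
The last term is nonnegative. □

By (ii), a nearly optimal network of spherical units is close to a positive concentric one, with no loss depending on $n$ or $d$. For exact minimizers in $\mathcal L^2$, the conclusion extends to each unit, and ellipsoidal units are excluded as well.

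**Theorem 4.3.** *Let $f\in\mathcal L^2$ be a scale mixture with $f\notin P_{n-1}$. Then $f$ has a best $\mathcal L^2$-approximation from $\operatorname{span}_nG^*$. In every best approximation*
$$g=\sum_{j=1}^nw_je^{-(x-y_j)\cdot A_j(x-y_j)},$$
*all $w_j$ are positive, all $y_j$ are zero, and the $A_j$ are distinct multiples of the identity.*

**Proof.** Write a minimizing sequence in $P_n$ in terms of normalized Gaussians. Its coefficients are bounded, because the terms are nonnegative. Normalized Gaussians tend weakly to zero as $b\to0$ or $b\to\infty$. So a subsequence converges weakly to an element of $P_n$. By Theorem 4.2, this element is a best approximation from $\operatorname{span}_nG^*$.

The residual of a best approximation from $P_{n-1}$ is nonzero and radial, so it is not orthogonal to all of $G_0$. Adding one unit reduces the error. Hence $E_n<E_{n-1}$.

Let $g$ be any best approximation. By (10) and continuity in $\theta$, every $g_\theta$ belongs to $P_n$ and has error $E_n$. It therefore has exactly $n$ distinct widths, with positive weights. On the other hand,
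$$g_\theta(t)=\sum_{j=1}^nw_je^{-y_j\cdot A_jy_j}\,e^{-t^2\theta\cdot A_j\theta}\cosh(2t\,\theta\cdot A_jy_j).$$
The functions $e^{-bt^2}\cosh at$, with $b>0$ and $a\ge0$, have distinct orders of decay and so are linearly independent. Thus $w_j>0$ and $\theta\cdot A_jy_j=0$ for all $j$ and $\theta$. This gives $y_j=0$, and the $A_j$ are distinct. For $d=1$ the proof is complete.

Let $d\ge2$. Optimality under scalar multiplication shows that
$$\|f\|_{\mathcal L^2}^2-E_n^2=\|g_\theta\|_{\mathcal L^2}^2=\pi^{d/2}\sum_{i,j}w_iw_j\big(\theta\cdot(A_i+A_j)\theta\big)^{-d/2}.$$
On a great circle with angle $\varphi$, the quadratic forms become $p_{ij}+q_{ij}\cos(2\varphi-\varphi_{ij})$, with $p_{ij}>q_{ij}\ge0$. The sum of the terms with $q_{ij}>0$ must be constant in $\varphi$.

Continue this sum analytically along a vertical half-line in the $\varphi$-plane that avoids the zeros of the forms. Every term tends to zero, so the constant is zero. But the terms are positive for real $\varphi$, so there are none. Taking $i=j$, we see that $\theta\cdot A_j\theta$ is constant on every great circle. Hence $A_j$ is a multiple of the identity. □

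Theorem 4.3 applies for every $n$ to $\beta_r$ and $\hat\beta_r$ with $r>d/2$, since their mixing measures have infinite support.

The class of targets in Theorem 4.2(i) is the largest possible. If $f\in\mathcal H$ satisfies that equality for all $n$, then $\|f-P_n\|_{\mathcal H}\to0$, because $G$ spans a dense subspace. By Lemma 2.1, $f$ is a scale mixture.

## 5. Lower bounds for energies

Let $V$ be a scale mixture such that
$$\int Vu^2\le C\|u\|_{W^{2,1}}^2\qquad\text{for all }u\in W^{2,1}.\tag{11}$$
The Rayleigh quotient of $-\Delta-V$ is
$$\mathcal E(u)=\frac{\int\big(\|\nabla u\|^2-Vu^2\big)}{\int u^2},\qquad u\ne0.$$
Its second min–max level $\Lambda_2$ is the infimum, over two-dimensional subspaces of $W^{2,1}$, of the maximum of $\mathcal E$. Dilation shows that $\Lambda_2\le0$. Infima of $\mathcal E$ below exclude the zero function.

Although $\mathcal E$ is not a distance, Theorem 3.4 still controls it. The proof uses the Birman–Schwinger form of the eigenvalue problem [16].

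**Theorem 5.1.** *Let $V$ be a scale mixture satisfying (11). If $\inf_{\operatorname{span}_nG^*}\mathcal E<\Lambda_2$, then*
$$\inf_{\operatorname{span}_nG^*}\mathcal E=\inf_{P_n}\mathcal E.$$

**Proof.** Let $g\in\operatorname{span}_nG^*$ and $\kappa>0$ satisfy $\mathcal E(g)<-\kappa^2<\Lambda_2$. Use the Sobolev inner product with this $\kappa$, and put $Q(v)=\langle v,v\rangle-\int Vv^2$. Then $Q(g)<0$, and $Q$ is negative definite on no two-dimensional subspace. It suffices to find $h\in P_n$ with $Q(h)<0$.

The form $Q$ is nonnegative on odd functions. Otherwise the positive and negative parts of an odd function would span a plane on which $Q$ is negative definite. Since even and odd functions are $Q$-orthogonal, the even part of $g$ has $Q<0$. Discarding its angular derivatives gives $\int Q(g_\theta)\,d\sigma<0$. So $Q(u)<0$ for some $u\in S_n$.

From now on, work in the radial subspace. Define a bounded self-adjoint operator $T\ge0$ by $\langle Tv,w\rangle=\int Vvw$. Its spectral subspace for $(1,\infty)$ has dimension one. Let $\phi$ be a unit vector spanning it, with eigenvalue $\varrho>1$. Choose its sign so that $\langle\phi,\gamma_{b_0}\rangle>0$ for some $b_0$.

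On $\phi^\perp$ we have $0\le T\le I$, so $Q^{1/2}$ is a seminorm there. If $v^\perp$ denotes the component of $v$ in $\phi^\perp$, then
$$\{Q<0\}=\mathcal C\cup(-\mathcal C),\qquad\mathcal C=\{v\mid Q(v^\perp)^{1/2}<(\varrho-1)^{1/2}\langle v,\phi\rangle\}.$$
The cone $\mathcal C$ is closed under addition. Replacing $u$ by $-u$ if necessary, assume that $u\in\mathcal C$.

Consider the closed cone $M^\circ=\{v\mid\langle v,\gamma_b\rangle\le0\text{ for all }b>0\}$. Heat flow takes $\gamma_a$ to a positive multiple of an element of $G_0$. Hence, for $v\in M^\circ$,
$$\int v\gamma_a=\langle v,(\kappa^2-\Delta)^{-1}\gamma_a\rangle=\int_0^\infty e^{-\kappa^2\tau}\langle v,e^{\tau\Delta}\gamma_a\rangle\,d\tau\le0.$$
If $\mu_V$ is the mixing measure of $V$, it follows that
$$\langle Tv,\gamma_b\rangle=\int\Big(\int v\gamma_{a+b}\Big)d\mu_V(a)\le0,$$
with absolute convergence by (11). Thus $TM^\circ\subset M^\circ$. Therefore $\langle v,\phi\rangle\phi=\lim_k\varrho^{-k}T^kv$ belongs to $M^\circ$. Testing against $\gamma_{b_0}$ yields
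$$\langle v,\phi\rangle\le0\qquad(v\in M^\circ).\tag{12}$$

Now let $h=\Pi u$ and $v=u-h$. Theorem 3.4 gives $h\in P_n$, while (5) gives $v\in M^\circ$ and $\langle v,h\rangle=0$. Since $\langle Tv,h\rangle\le0$,
$$0>Q(u)\ge Q(h)+Q(v).$$
If $Q(v)\ge0$, then $Q(h)<0$. If $Q(v)<0$, then (12) gives $-v\in\mathcal C$. In that case $h=u+(-v)\in\mathcal C$, and again $Q(h)<0$. □

**Corollary 5.2.** *For the hydrogen operator $-\Delta-2/\|x\|$ on $\mathbb R^3$ and every $n\ge1$, the infimum of the energy over $\operatorname{span}_nG^*$ equals its infimum over $P_n$.*

**Proof.** We have $1/\|x\|=\pi^{-1/2}\int_0^\infty b^{-1/2}\gamma_b(x)\,db$, and Hardy's inequality gives (11). The two lowest hydrogen levels are $-1$, which is simple, and $\Lambda_2=-1/4$. Finally, $\mathcal E(\gamma_b)=3b-4\sqrt{2b/\pi}$ has minimum $-8/(3\pi)<-1/4$. □

## 6. Complexity of approximation of Bessel potentials

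By Theorem 4.2, every $\mathcal L^2$ lower bound for concentric approximation of $\beta_r$ holds unchanged for arbitrary Gaussians. We illustrate this with an explicit counterpart of [6, Theorem 3.5].

The one-variable methods used here are known. The lower bound averages the logarithm of a Blaschke product, as in Newman [14], Andersson [1], and Darrow [4, Section 3]. The upper bound applies Darrow's quadrature.

**Theorem 6.1.** *Let $d\ge2$ and $c=r-d/2>0$. For every $n\ge1$,*
$$\|\beta_r-\operatorname{span}_nG^*\|_{\mathcal L^2}\ge\lambda(r,d)\Big(\frac{Ze^{-cZ}}{\Gamma(c)}\Big)^{1/2},\qquad Z=\Big(\frac{4\pi^2n+2}c\Big)^{1/2}.\tag{13}$$
*For fixed $r$ and $d$, this distance equals $\exp(-\pi\sqrt{cn}+O(\log n))$ as $n\to\infty$.*

**Proof.** By Theorem 4.2 and Plancherel's identity, the distance equals $\|\hat\beta_r-\operatorname{span}_nG_0\|_{\mathcal L^2}$. For a signed measure $\chi$ on $(0,\infty)$, put
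$$I(\chi)=\Big\|\int\gamma_b\,d\chi\Big\|_{\mathcal L^2}^2=\iint\Big(\frac\pi{a+b}\Big)^{d/2}d\chi(a)\,d\chi(b).$$
All measures used below have $I(|\chi|)<\infty$.

Let $\mu$ be the measure in (1), and let $\nu$ be a signed measure supported on $b_1,\dots,b_n>0$. For $B_j(b)=(b-b_j)/(b+b_j)$, the kernel
$$\frac{1-B_j(a)B_j(b)}{(a+b)^{d/2}}=\frac{2b_j\,(a+b)^{1-d/2}}{(a+b_j)(b+b_j)}$$
is positive semidefinite when $d\ge2$. Hence $I(B_j\chi)\le I(\chi)$. With $B=\prod_jB_j^2$, we obtain $I(\mu-\nu)\ge I(B\mu)$.

The substitution $a=ve^{-z}$, $b=(1-v)e^{-z}$ gives
$$I(B\mu)=\frac{\pi^{d/2}}{\Gamma(r/2)^2}\int_0^1(v(1-v))^{r/2-1}\int_{\mathbb R}B(ve^{-z})B((1-v)e^{-z})\,e^{-cz-e^{-z}}\,dz\,dv.$$
We have $0\le B\le1$ and $\int_{\mathbb R}\log\coth(|z|/2)\,dz=\pi^2/2$. So the logarithm of each of the two factors $B$ has integral at least $-\pi^2n$ over $[0,Z]$. By Jensen's inequality, the inner integral is at least
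$$Z\exp\Big(-\frac{2\pi^2n+1}Z-\frac{cZ}2\Big)=Ze^{-cZ}.$$
Evaluating the beta integral proves (13).

For the upper bound we use [4, Lemma 3.3], in the following form. Let $\alpha,\delta>0$, $v_0<v_1$, and $A-\alpha v_1\ge1+\alpha\delta$. Suppose that
$$m=\frac1{2\pi\delta}\int_{v_0}^{v_1}(A-\alpha v)\,dv$$
is a positive integer. Then there is an $m$-point quadrature on $[v_0,v_1]$ whose error, for every entire function $F$, is at most
$$\int_{v_0}^{v_1}\frac{|F(v+i\delta)|+|F(v-i\delta)|}{e^{A-\alpha v}-1}\,dv+\frac32\int_{-\delta}^\delta\big(|F(v_0+iy)|+|F(v_1+iy)|\big)\,dy.$$

Apply this, for each $s$, to $F(v)=e^{-rv/2}\exp(-e^{-v}(1+\|s\|^2))$. Its integral over $\mathbb R$ is $\Gamma(r/2)\hat\beta_r(s)$. For $|y|<\pi/2$,
$$\|F(v+iy)\|_{\mathcal L^2(ds)}=\Big(\frac\pi{2\cos y}\Big)^{d/4}e^{-cv/2}\exp(-e^{-v}\cos y).$$
For large $A$, take $\alpha=c/2$, $\delta=\pi/2-1/A$, $v_0=-3\log A$, and the largest admissible $v_1$. Then $A-\alpha v_1=O(1)$ and
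$$m\le\frac{A^2}{\pi^2c}+O(A\log A).$$
By Minkowski's inequality, the quadrature error and the two omitted tails have $\mathcal L^2$-norm $O(A^{1+d/4}e^{-A})$. Choose $A=\pi\sqrt{cn}-C\log n$, with $C$ so large that $m\le n$. □

Thus, for fixed $d\ge2$ and $r>d/2$, the rate $n^{-1/2}$ in [6, Theorem 3.5] improves to $e^{-\pi\sqrt{(r-d/2)n}}$ up to powers of $n$, and no further. The bound (13) on the relative error depends on $r$ and $d$ only through $r-d/2$.

Our last result shows that the equalities of Section 4 do not follow from symmetry of the norm.

**Proposition 6.2.** *Let $d=1$, $r>1/2$, $n\ge1$, and $\varepsilon>0$. There is a Hilbert norm $\|\cdot\|_*$, equivalent to the $\mathcal L^2$-norm and invariant under translations and reflection, such that*
$$\|\beta_r-\operatorname{span}_2G\|_*<\varepsilon\,\|\beta_r-\operatorname{span}_nG_0\|_*.$$

**Proof.** For $\tau\in[1,2]$, put
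$$R_\tau(u)=\sum_{i=0}^{2n}\big|\hat u(\sqrt{\tau+i})\big|^2.$$
By (1), the matrix $\big(\hat\beta_r(\sqrt{\tau+i+j})\big)_{i,j=0}^n$ is positive definite, uniformly in $\tau$. For $h\in\operatorname{span}_nG_0$, the corresponding matrix has rank at most $n$. Hence there is $a>0$ such that $R_\tau(\beta_r-h)\ge a$ for all these $h$ and $\tau$.

The functions $\sqrt{\tau+i}$ are analytic and linearly independent. So we can choose $\tau_0\in(1,2)$ at which their values are independent over $\mathbb Q$. Define $g\in\operatorname{span}_2G$ by $\hat g(s)=Ce^{-s^2}\cos ys$, with $C$ so large that $Ce^{-s^2}>\hat\beta_r(s)$ at these $2n+1$ values.

Kronecker's theorem provides $y$ with $R_{\tau_0}(\beta_r-g)<\varepsilon^2a/2$. This inequality persists on an interval $J\subset[1,2]$ about $\tau_0$. For sufficiently small $\delta>0$, the norm defined by
$$\|u\|_*^2=\frac1{|J|}\int_JR_\tau(u)\,d\tau+\delta\|u\|_{\mathcal L^2}^2$$
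has all the required properties. □

We do not know whether concentric networks remain exactly optimal in Sobolev norms of order two or higher.

## References

[1] J.-E. Andersson, Optimal quadrature of $H^p$ functions, Mathematische Zeitschrift 172 (1980) 55–62.

[2] D. Braess, Asymptotics for the approximation of wave functions by exponential sums, Journal of Approximation Theory 83 (1995) 93–103.

[3] M.Á. Carreira-Perpiñán, C.K.I. Williams, On the number of modes of a Gaussian mixture, in: Lecture Notes in Computer Science, vol. 2695, Springer, 2003, pp. 625–640.

[4] D. Darrow, Sharp Gaussian approximation on the line, arXiv:2612.31705, 2026.

[5] A.A. Frost, Floating spherical Gaussian orbital model of molecular structure. I, Journal of Chemical Physics 47 (1967) 3707–3713.

[6] P.C. Kainen, V. Kůrková, M. Sanguineti, Complexity of Gaussian-radial-basis networks approximating smooth functions, Journal of Complexity 25 (2009) 63–74.

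[7] A.T. Kalai, A. Moitra, G. Valiant, Efficiently learning mixtures of two Gaussians, in: Proc. 42nd ACM Symposium on Theory of Computing, 2010, pp. 553–562.

[8] D.W. Kammler, Chebyshev approximation of completely monotonic functions by sums of exponentials, SIAM Journal on Numerical Analysis 13 (1976) 761–774.

[9] D.W. Kammler, Least squares approximation of completely monotonic functions by sums of exponentials, SIAM Journal on Numerical Analysis 16 (1979) 801–818.

[10] W. Kutzelnigg, Theory of the expansion of wave functions in a Gaussian basis, International Journal of Quantum Chemistry 51 (1994) 447–463.

[11] G. Letac, H. Massam, Gaussian approximation of Gaussian scale mixtures, arXiv:1810.02036, 2018.

[12] B.G. Lindsay, The geometry of mixture likelihoods, part II: The exponential family, Annals of Statistics 11 (1983) 783–792.

[13] D.G. Luenberger, Optimization by Vector Space Methods, Wiley, New York, 1969.

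[14] D.J. Newman, Rational approximation to $|x|$, Michigan Mathematical Journal 11 (1964) 11–14.

[15] A. Pinkus, Totally Positive Matrices, Cambridge University Press, 2010.

[16] M. Reed, B. Simon, Methods of Modern Mathematical Physics IV: Analysis of Operators, Academic Press, New York, 1978.

[17] G.N. Watson, A Treatise on the Theory of Bessel Functions, second ed., Cambridge University Press, 1944.
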